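\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\EA}{\mathsf{EA}}
\newcommand{\ESW}{\mathsf{ESW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\classP}{\mathsf{P}}
\newcommand{\classNP}{\mathsf{NP}}
\newcommand{\Gf}{G^f}
\newcommand{\fmin}{f_{\min}}
\DeclareMathOperator{\cl}{cl}

\title{Egalitarian Welfare for All but a Few Agents\\ in Friends and Enemies Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many agents a polynomial-time algorithm for \emph{Friends and Enemies Games} has to neglect in order to give all other agents a good fraction of the optimal egalitarian welfare $\opt$. Under \emph{Enemies Aversion} ($\EA$), a constant number of such exceptions does not help. Under \emph{Friends Appreciation} ($\FA$), where the known deterministic ratio for $n$ agents is $n/2$, a single exception yields a $(2-\frac{4}{n+2})$-approximation on every instance. Unless $\classP=\classNP$, no constant ratio below $2$ is achievable, even on symmetric instances and with $n^{1-\delta}$ exceptions, for any fixed $\delta>0$. For $\FA$ instances in which the minimum number of friends is one, eight exceptions suffice to give everyone else utility at least $\min\{\opt,2/3\}$. Thus, whenever $\opt\le 2/3$, all but eight agents obtain the full optimal value. The constant $2/3$ is best possible unless $\classP=\classNP$, again even with $n^{1-\delta}$ exceptions. Our main tool is a Hall-type theorem: a natural necessary condition for partitioning a digraph into parts of size at most $L$, with every vertex having an out-neighbor in its own part, is sufficient up to fewer than $4n/L$ vertices.
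\end{abstract}

\section{Introduction}
Hedonic games~\cite{DG80,BJ02} describe how agents split into coalitions when each of them cares only about her own companions. In Friends and Enemies Games~\cite{DBHS06}, an agent simply names her friends and regards everybody else as an enemy. Under \emph{Friends Appreciation} ($\FA$), one more friend outweighs any number of enemies. Under \emph{Enemies Aversion} ($\EA$), one more enemy outweighs any number of friends.

Elkind, Flammini and Varricchio~\cite{EFV25} initiated the study of the \emph{egalitarian welfare}, i.e., the utility of the worst-off agent, in these games. For $\FA$, they obtain a ratio of about $2$ if everybody has at least two friends or if friendship is mutual, but only $n/2$ in general. They also give a lottery with ratio about $2$ in expectation, although a single draw from it may leave almost all agents alone.

The egalitarian welfare of a partition does not tell us how many agents it treats badly. This matters in practice: a school that assigns pupils to classes can make special arrangements for one pupil, but not for half of them. We therefore ask the following question.
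\begin{quote}
\emph{How many agents must an efficient algorithm give up on, so that everybody else is almost as well off as the egalitarian optimum promises?}
\end{quote}

\subsection{Our Contribution}
We call an algorithm a \emph{$\rho$-approximation with $q$ exceptions} if it gives all but at most $q$ agents utility at least $\opt/\rho$. Here $\opt$ is the usual optimum, which allows no exceptions. The exceptional agents stay in the partition and count as friends or enemies of the others, but their own utility may be negative.

For $\EA$, we observe that the known inapproximability survives any constant number of exceptions. For $\FA$, the answer depends on the minimum number of friends $\fmin$, and is summarized in Table~\ref{tab}.

First, \emph{one} exception suffices to extend the ratio $2-\frac{4}{n+2}$, known for symmetric instances, to all instances (Theorem~\ref{thm:one}). Unless $\classP=\classNP$, the constant $2$ cannot be improved even with $n^{1-\delta}$ exceptions (Theorem~\ref{thm:hardsym}). The hard instances are symmetric and have $\fmin=2$, so both deterministic factor-$2$ guarantees of~\cite{EFV25} are asymptotically optimal as well.

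Second, we consider the instances with $\fmin=1$, which are responsible for the ratio $n/2$. With \emph{eight} exceptions, we give everybody else utility at least $\min\{\opt,2/3\}$ (Theorem~\ref{thm:eight}). This is a $3/2$-approximation, and it loses nothing when $\opt\le 2/3$. Unless $\classP=\classNP$, one exception is not enough to beat the ratio $2$ on these instances, and $n^{1-\delta}$ exceptions are not enough to beat $3/2$ (Theorem~\ref{thm:hardone}). The algorithm rests on a Hall-type theorem for digraphs (Theorem~\ref{thm:hall}), which may be of independent interest.

\begin{table}[ht]
\centering
\begin{tabular}{llcll}
\toprule
Instances & Exceptions & Best ratio & Algorithm & Hardness\\
\midrule
all & $1\le q\le n^{1-\delta}$ & $2$ & Theorem~\ref{thm:one} & Theorem~\ref{thm:hardsym}\\
$\fmin=1$ & $q=1$ & $2$ & Theorem~\ref{thm:one} & Theorem~\ref{thm:hardone}(a)\\
$\fmin=1$ & $8\le q\le n^{1-\delta}$ & $3/2$ & Theorem~\ref{thm:eight} & Theorem~\ref{thm:hardone}(b)\\
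$\fmin=d\ge2$ & $0\le q\le n^{1-\delta}$ & $d/(d-1)$ & \cite{EFV25} & Theorem~\ref{thm:hardsym}\\
\bottomrule
\end{tabular}
\caption{Results for $\FA$, with $d$ and $\delta\in(0,1)$ fixed. Each ratio is achievable in polynomial time, and no smaller constant is, unless $\classP=\classNP$.}
\label{tab}
\end{table}

\subsection{Related Work}
The work closest to ours is~\cite{EFV25}, whose model we adopt. Besides the algorithms mentioned above, it proves $\classNP$-hardness for $\FA$ and $O(n^{1-\epsilon})$-inapproximability for $\EA$. Aziz et al.~\cite{ABS13} study egalitarian welfare in general additively separable hedonic games, and Pagano and Schlenga~\cite{PS26} study Nash welfare. Schierreich and Schlotter~\cite{SS26} consider individual rationality with friends and enemies under size constraints. Our symmetric reduction shares with one of theirs the device of representing each constraint by two agents, one for each side. Exempting some agents from a guarantee is an established idea in clustering~\cite{CKMN01} and in fair division~\cite{HS21}.

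Partitions of a digraph in which every vertex has an out-neighbor in its own part are discussed by Alon~\cite{Alon20} and by Mina\v{r}\'ik et al.~\cite{MMS22}. By a theorem of Thomassen~\cite{Tho83}, minimum out-degree three guarantees such a partition with two parts, but it gives no control over their sizes. Under connectivity assumptions, sizes can be prescribed by the Gy\H{o}ri--Lov\'asz theorem~\cite{Gyo78,Lov77} and, for two parts, by directed $s$-$t$ numberings~\cite{CR94}. Our Lemma~\ref{lem:sweep} is a relative of these numberings that assumes only a degree condition.

One step of our Hall-type theorem turns a splittable flow into a \emph{confluent} one, in which each vertex uses a single outgoing arc. Chen et al.~\cite{CKL07} show that, with $k$ fixed sinks, this costs a factor $\Theta(\log k)$ in congestion in the worst case. We keep the congestion unchanged and open additional sinks instead. The final count uses the sparsity of extreme points, in the manner of Lenstra et al.~\cite{LST90}.

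We are not aware of earlier work on egalitarian welfare with exceptions in hedonic games.

\section{Model and Preliminaries}

\subsection{Friends and Enemies Games}
There is a set $\agents$ of $n$ agents. Agent $i$ has a set of friends $F_i\subseteq\agents\setminus\{i\}$, and the remaining agents form her set of enemies $E_i$. Let $\fmin=\min_i|F_i|$. The \emph{friendship graph} $\Gf$ has an arc $(i,j)$ whenever $j\in F_i$. An instance is \emph{symmetric} if all friendships are mutual. As in~\cite{EFV25}, the utility of $i$ in a coalition $C\ni i$ is
\[
u_i(C)=|C\cap F_i|-\tfrac1n|C\cap E_i|\ \text{ under }\FA,\qquad
u_i(C)=|C\cap F_i|-n\,|C\cap E_i|\ \text{ under }\EA.
\]
For a partition $\pi$ of $\agents$, we write $\pi(i)$ for the coalition of $i$. The egalitarian welfare of $\pi$ is $\ESW(\pi)=\min_i u_i(\pi(i))$, and $\opt$ is its maximum over all partitions.

\begin{remark}
If $\fmin=0$, then $\opt=0$ and the partition into singletons is optimal. We therefore assume $\fmin\ge1$.
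\end{remark}

\subsection{Exceptions and Closures}
Let $\ESW_q(\pi)$ be the $(q+1)$-st smallest utility in $\pi$, or $+\infty$ if $n\le q$. A $\rho$-approximation with $q$ exceptions is an algorithm whose output always satisfies $\ESW_q(\pi)\ge\opt/\rho$.

Given a partition of the vertices of a digraph, we call a vertex \emph{stranded} if it has no out-neighbor in its own part. In $\Gf$, the agents who are not stranded are those who enjoy the guarantee \textsc{oneF} of~\cite{EFV25}.

A \emph{sink} is a vertex without outgoing arcs. To \emph{make a vertex a sink} is to delete its outgoing arcs. The \emph{closure} $\cl_H(S)$ of a vertex set $S$ in a digraph $H$ is obtained from $S$ by adding, as long as possible, a non-sink all of whose out-neighbors are already in the set. The result does not depend on the order of the additions, and we refer to any valid order as a \emph{closure order}. We omit the subscript when $H=\Gf$. The following properties are immediate.

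\begin{observation}\label{obs:cl}
For every digraph $H$ and vertex set $S$:
\begin{itemize}
\item[(i)] every non-sink outside $\cl_H(S)$ has an out-neighbor outside $\cl_H(S)$;
\item[(ii)] making a vertex a sink does not enlarge $\cl_H(S)$;
\item[(iii)] if no vertex is stranded in $\pi$, then $\cl_H(S)\subseteq\bigcup_{i\in S}\pi(i)$.
\end{itemize}
\end{observation}

\section{Enemies Aversion}
By~\cite[Theorem~1]{EFV25}, for every fixed $\epsilon>0$, the egalitarian welfare under $\EA$ has no polynomial-time $O(n^{1-\epsilon})$-approximation unless $\classP=\classNP$. A few exceptions do not change this.

\begin{observation}
Under $\EA$, for all fixed $q$ and $\epsilon>0$, there is no polynomial-time $O(n^{1-\epsilon})$-approximation with $q$ exceptions, unless $\classP=\classNP$.
\end{observation}
\begin{proof}
An agent has non-negative utility exactly when her coalition contains none of her enemies, and her utility then does not depend on $n$. Hence, taking $q+1$ disjoint copies of an instance preserves $\opt\ge0$. Run the algorithm on these copies. Some copy contains no exception, so the coalitions of its agents stay within that copy. They form an $O(n^{1-\epsilon})$-approximation for the original instance.
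\end{proof}

\section{Friends Appreciation}
Under $\FA$, an agent with exactly $j$ friends in her coalition $C$ has utility $j-\frac{|C|-j-1}{n}\in(j-1,j]$. In particular, two friends guarantee utility greater than $1$, and an agent $i$ who is not stranded has
\begin{equation}\label{eq:one}
u_i(C)\ \ge\ 1-\frac{|C|-2}{n},\qquad\text{with equality if }|C\cap F_i|=1 .
\end{equation}
We also use the following bounds from~\cite{EFV25}. If $\fmin=d$, then $\opt\le d$, while the grand coalition $\agents$ gives everybody at least $d-1+\frac{d+1}{n}$. For $d\ge2$, the grand coalition therefore has ratio at most $\min\{\frac{d}{d-1},\,2-\frac{6}{n+3}\}$. For $d=1$, we have $0<\opt\le1$.

We first establish what exceptions cannot achieve, and then present matching algorithms.

\subsection{Hardness of Approximation}
When everybody has at least two friends, the ratio of the grand coalition is asymptotically optimal.

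\begin{theorem}\label{thm:hardsym}
Fix an integer $d\ge2$ and $\epsilon,\delta\in(0,1)$. Under $\FA$, given a symmetric instance with $\fmin=d$, it is $\classNP$-hard to distinguish the case $\opt\ge d-\epsilon$ from the case where every partition has more than $n^{1-\delta}$ agents with utility at most $d-1+\epsilon$.
\end{theorem}

We reduce from the following $\classNP$-complete problem~\cite{GJ79}.
\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textsc{Set Splitting}:

\emph{Input:} A non-empty family $\mathcal C$ of non-empty sets with union $U$.

\emph{Question:} Can $U$ be colored with two colors so that every set in $\mathcal C$ contains both?}}
\end{center}

\begin{proof}
Let $t=\lceil3/\epsilon\rceil$, $g=|U|+2d|\mathcal C|$, and $M=(3tg)^{\lceil1/\delta\rceil}$. Create disjoint \emph{cores} $K_0,\dots,K_t$ of $d-1$ agents each. For each $j=1,\dots,t$, create $M$ copies of the following gadget of \emph{type $j$}, where all friendships are mutual.
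\begin{itemize}
\item For each element of $U$, there is an \emph{element agent}, who is a friend of everybody in $K_{j-1}\cup K_j$.
\item For each $C\in\mathcal C$ and each \emph{side} $h\in\{j-1,j\}$, there is a \emph{set agent}, who is a friend of the element agents of $C$ in this copy. There are also $d-1$ \emph{links}, each of whom is a friend of this set agent and of everybody in $K_h$.
\end{itemize}
Links have exactly $d$ friends, and nobody has fewer. A gadget has $g\ge 2d$ agents, so $tMg\le n\le2tMg$. Since $n^\delta\ge M^\delta\ge3tg$, we obtain
\begin{equation}\label{eq:param}
n^{1-\delta}\le\frac{n}{3tg}<M
\qquad\text{and}\qquad
g\,n^{1-\delta}+d+1\le\frac{n}{3t}+\frac nt\le\epsilon n .
\end{equation}

Suppose that a valid coloring exists. For each $h$, form a coalition from $K_h$ and all set agents and links of side $h$. In each gadget of type $j$, the element agents of the first color join $K_{j-1}$, and the others join $K_j$. Every agent now has at least $d$ friends in her coalition. Each coalition has size at most $d-1+2Mg\le3n/t\le\epsilon n$, so $\opt\ge d-\epsilon$.

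Now suppose that no valid coloring exists. Call an agent \emph{poor} if her utility is at most $d-1+\epsilon$, and assume that some partition has at most $n^{1-\delta}$ poor agents. Call a gadget \emph{clean} if it contains no poor agent. By~\eqref{eq:param}, there is a clean gadget of every type.

Every agent of a clean gadget has at least $d$ friends in her coalition. In particular, each of its links is together with her set agent and with the entire core of her side. Thus each core $K_h$ lies within one coalition $W_h$. Moreover, in a clean gadget of type $j$, each set agent of side $h$ lies in $W_h$ and has an element agent of her set in $W_h$. If $W_{j-1}\ne W_j$, then coloring the elements by membership in $W_{j-1}$ would be valid. Hence $W_0=\dots=W_t=:W$.

All friends of an element agent in a clean gadget lie in $W$, so she does too. Therefore $W$ contains all cores and all clean gadgets, and $|W|\ge n-g\,n^{1-\delta}$. By~\eqref{eq:param}, a link in a clean gadget has utility $d-\frac{|W|-d-1}{n}\le d-1+\epsilon$, a contradiction.
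\end{proof}

For $\fmin=1$, the bound depends on the number of exceptions.

\begin{theorem}\label{thm:hardone}
Fix $\epsilon,\delta\in(0,1)$. Under $\FA$, given an instance with $\fmin=1$, it is $\classNP$-hard to distinguish the case $\opt\ge1-\epsilon$ from each of the following cases:
\begin{itemize}
\item[(a)] every partition has at least two agents with utility at most $\frac12+\epsilon$;
\item[(b)] every partition has more than $n^{1-\delta}$ agents with utility at most $\frac23+\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
We reduce from \textsc{3Sat}. Let $\varphi$ be a formula with $m\ge1$ clauses. Both reductions use five \emph{base agents}: three mutual friends $a,b,b'$, and two mutual friends $c,c'$. They also use copies of the following gadget, whose friendships are one-way.
\begin{itemize}
\item For each variable $x$, there are two \emph{literal agents} $x$ and $\bar x$, each with friends $a,b,c$. There is also an agent $r_x$ with friends $x,\bar x$, and an agent $p_x$ whose only friend is $r_x$.
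\item For the $j$-th clause, there is an agent $w_j$, whose friends are $a$ and the literals of the clause. There is also an agent $z_j$ with friends $w_j$ and $z_{j-1}$, where $z_0=a$.
\end{itemize}
We call $z_m$ the \emph{output} of the gadget. Let $g\ge6$ be the number of agents in a gadget.

If $\varphi$ is satisfiable, we put the false literals and the agents $p_x,r_x$ of all gadgets in a coalition $C_1$ with $c$ and $c'$. Nobody in $C_1$ is stranded. All other agents, including those introduced below, form a coalition $C_2$, in which everybody has at least two friends. In both reductions we will have $|C_1|\le\epsilon n$, so $\opt\ge1-\epsilon$ by~\eqref{eq:one}.

If $\varphi$ is unsatisfiable, then every partition has the following property.
\begin{itemize}
\item[($*$)] If no agent of a gadget is stranded, then the coalition $W$ of its output contains an agent of this gadget with exactly one friend in $W$.
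\end{itemize}
Otherwise, every agent of the gadget who lies in $W$ has at least two friends in $W$. Starting from $z_m$, we find that all $z_j$ and $w_j$ lie in $W$, so $W$ contains a literal of every clause. As $\varphi$ is unsatisfiable, $W$ contains both $x$ and $\bar x$ for some variable $x$. Since $r_x$ and $p_x$ are not stranded, they lie in $W$ as well. But $p_x$ has only one friend, a contradiction.

\smallskip\noindent\textbf{Part (a).}
Take two gadgets, and two agents $y_1,y_2$ whose friends are the two outputs. Add $M=\lceil(2g+12)/\epsilon\rceil$ \emph{followers} with friends $y_1,y_2$. Then $n=M+2g+7$ and $|C_1|\le2g+2\le\epsilon n$.

Let $\varphi$ be unsatisfiable. Call an agent \emph{poor} if her utility is at most $\frac12+\epsilon$, and assume that some partition has at most one poor agent. Each follower who is not poor is together with $y_1$ or $y_2$, so some coalition $W$ contains at least $\frac{M-1}2$ such followers. Then $|W|-2\ge\frac{n-2g-12}{2}\ge\frac{(1-\epsilon)n}2$. By~\eqref{eq:one}, every member of $W$ with at most one friend in $W$ is poor. Hence $y_1,y_2\in W$. One of them is not poor, so both outputs lie in $W$. One of the gadgets contains no poor agent, which contradicts~($*$).

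\smallskip\noindent\textbf{Part (b).}
Let $B=\lceil2g/\epsilon\rceil$ and $M=\lceil20B/\epsilon\rceil^{\lceil1/\delta\rceil}$. Take $M$ \emph{blocks}. Each consists of a gadget and $B$ followers, whose friends are $a$ and the output of that gadget. Then $n=5+M(g+B)$, and we have $Mg\le\epsilon n/2$ and $5\le Bn^{1-\delta}\le\epsilon n/20$. In particular, $|C_1|\le2+Mg\le\epsilon n$.

Let $\varphi$ be unsatisfiable. Now call an agent \emph{poor} if her utility is at most $\frac23+\epsilon$, and assume that some partition has at most $n^{1-\delta}$ poor agents. Call a block \emph{clean} if it has no poor agent. The clean blocks contain at least $n-5-Mg-Bn^{1-\delta}\ge(1-\epsilon)n$ followers.

A block induces an acyclic subgraph of $\Gf$, and all arcs leaving it lead to $a$, $b$ or $c$. Since nobody in a clean block is stranded, each of its agents is together with $a$, $b$ or $c$. So some coalition $W$ contains at least $(1-\epsilon)n/3$ followers from clean blocks. A member of $W$ with at most one friend in $W$ has utility at most $\frac23+\frac\epsilon3+\frac2n$, and is poor. Thus these followers have both of their friends in $W$. In particular, $W$ contains the output of a clean block, which contradicts~($*$).
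\end{proof}

Taking $\epsilon$ sufficiently small in these two theorems gives all lower bounds in Table~\ref{tab}.

\subsection{Constant Approximation with One Exception}
Suppose that $\fmin=1$, and fix an optimal partition $\pi^*$. As $0<\opt\le1$, nobody is stranded in $\pi^*$, and a worst-off agent has exactly one friend in her coalition. Let $s\ge2$ be the size of that coalition, so that
\begin{equation}\label{eq:s}
\opt=1-\frac{s-2}{n}.
\end{equation}
The next lemma contains everything that we need to know about $\pi^*$.

\begin{lemma}\label{lem:opt}
If $\fmin=1$, then the following statements hold.
\begin{itemize}
\item[(i)] $|\cl(\{a\})|\le s$ for every agent $a$.
\item[(ii)] If $X=\cl(\{a,b\})$ has more than $2s$ agents, then every agent in $X\setminus\{a,b\}$ has at least two friends in $X$.
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:one} and~\eqref{eq:s}, if $W\in\pi^*$ and $|W|>s$, then every member of $W$ has at least two friends in $W$.

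(i) By Observation~\ref{obs:cl}(iii), $\cl(\{a\})\subseteq\pi^*(a)$. If $\cl(\{a\})\ne\{a\}$, then the first agent added to the closure has $a$ as her only friend, so $|\pi^*(a)|\le s$.

(ii) Since $X\subseteq\pi^*(a)\cup\pi^*(b)$, one of these coalitions, say $W$, contains more than $s\ge2$ agents of $X$. Consider the first agent of $(W\cap X)\setminus\{a,b\}$ in a closure order. She has two friends in $W$, and they can only be $a$ and $b$. Hence $\pi^*(a)=\pi^*(b)=W\supseteq X$, so every agent of $X$ has at least two friends. For agents other than $a$ and $b$, all friends lie in $X$.
\end{proof}

Our first algorithm moves agents gradually from one coalition to another, and never strands more than one of them at a time. The following lemma makes this possible. A vertex with a loop is its own out-neighbor, so it is never stranded.

\begin{lemma}\label{lem:sweep}
Let $D$ be a digraph on $V$ in which every vertex has a loop or at least two out-neighbors. In polynomial time, we can order $V$ so that, for every prefix $A$ of the order, at most one vertex is stranded in $(A,V\setminus A)$.
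\end{lemma}
\begin{proof}
By deleting arcs, we may assume that every vertex has either just a loop, or exactly two out-neighbors and no loop. Nobody is stranded in $(\emptyset,V)$. Let $(A,B)$ be a partition with $B\ne\emptyset$ and at most one stranded vertex. It suffices to find a vertex whose move from $B$ to $A$ preserves this property.

Call $y\in B$ \emph{fragile} if it has one out-neighbor in $A$ and one in $B$, and denote the latter by $\sigma(y)$. When a vertex $v$ moves, the only vertices that can become stranded are $v$ itself and the fragile vertices $y$ with $\sigma(y)=v$. If $v$ is fragile, then it is not stranded after its move.

Choose $x\in B$ as follows. If there is a stranded vertex in $B$, let $x$ be that vertex. If there is one in $A$, let $x$ be one of its out-neighbors. Otherwise, choose $x$ arbitrarily. In each case, no vertex other than $x$ is stranded both before and after a move of $x$. Let $Y$ be the set of fragile vertices from which $x$ is reached by applying $\sigma$ one or more times. There are three cases.
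\begin{itemize}
\item If $Y=\emptyset$, we move $x$. Afterwards, only $x$ can be stranded.
\item If there is a vertex $y\in Y\setminus\sigma(Y)$, we move $y$. Any fragile $z$ with $\sigma(z)=y$ would belong to $Y$, so there is none, and no vertex becomes stranded.
\item Otherwise, $\emptyset\ne Y\subseteq\sigma(Y)$, so $\sigma$ permutes $Y$. As $x\in\sigma(Y)=Y$, the vertex $x$ is fragile, and exactly one fragile $y$ has $\sigma(y)=x$. We move $x$. Afterwards, only $y$ is stranded.\qedhere
\end{itemize}
\end{proof}

\paragraph{\texttt{Sweep}:}
Start with singleton \emph{groups}, each agent being the \emph{head} of her group. While all friends of the head of some group $P$ lie in a single other group $Q$, merge $P$ into $Q$, keeping the head of $Q$. Let $D$ be the digraph on the final groups that has an arc $(P,Q)$, possibly a loop, whenever the head of $P$ has a friend in $Q$. Order the groups by Lemma~\ref{lem:sweep}, and let $T$ be the size of a largest group. Let $A$ be the union of the shortest prefix that contains at least $(n-T)/2$ agents. Return the non-empty sets among $A$ and $\agents\setminus A$.

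\begin{theorem}\label{thm:one}
Under $\FA$, there is a deterministic polynomial-time $(2-\frac4{n+2})$-approximation with one exception.
\end{theorem}
\begin{proof}
If $\fmin\ge2$, we return the grand coalition. Otherwise, we run \texttt{Sweep}. When the merging stops, each head has a friend in her own group or has friends in two different groups, so Lemma~\ref{lem:sweep} applies to $D$.

By induction on the merges, each group is contained in the closure of its head, and each agent other than a head has all her friends in her group. The first property and Lemma~\ref{lem:opt}(i) give $T\le s$. By the second, an agent is stranded only if she is the head of a stranded vertex of $D$. Hence at most one agent is stranded.

By the choice of $A$, both coalitions have size at most $(n+T)/2\le(n+s)/2$. By~\eqref{eq:one} and~\eqref{eq:s}, every agent who is not stranded has utility at least
\[
\frac{n-s+4}{2n}=\frac{\opt}{2}+\frac1n\ \ge\ \opt\cdot\frac{n+2}{2n},
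\]
where we used $\opt\le1$. The ratio is thus at most $\frac{2n}{n+2}=2-\frac4{n+2}$.
\end{proof}

\subsection{Forming Small Coalitions with Few Stranded Agents}
To beat the ratio $2$, we need smaller coalitions. For a positive integer $L$, call a digraph $H$ \emph{$L$-spread} if
\[
|\cl_H(S)|\le L\,|S|\qquad\text{for every vertex set }S .
\]
By Observation~\ref{obs:cl}(iii), this condition is necessary for a partition into parts of size at most $L$ without stranded vertices. We show that it is almost sufficient.

\begin{theorem}\label{thm:hall}
Let $G$ be an $L$-spread digraph on $n$ vertices without loops or sinks, and let $k=\lceil n/L\rceil$. Then $G$ has a partition into parts of size at most $L$ in which at most $4(k-1)$ vertices are stranded. Such a partition can be computed in time $n^{O(k)}$.
\end{theorem}

The bound is tight up to the factor $4$; see the appendix. The proof has two steps. The first creates a few sinks in order to get rid of the cycles, and the second handles acyclic digraphs by rounding a flow.

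\begin{lemma}\label{lem:acyclic}
Under the assumptions of Theorem~\ref{thm:hall}, we can compute in time $n^{O(k)}$ a vertex set $X$ together with
\begin{itemize}
\item[(i)] an acyclic $L$-spread subgraph of $G$ that has vertex set $X$ and at most $2(k-1)$ sinks, and
\item[(ii)] a partition of the vertices outside $X$ into parts of size at most $L$, in which none of them is stranded.
\end{itemize}
\end{lemma}
\begin{proof}
We maintain an $L$-spread spanning subgraph $H$ of $G$. We write $R$ for its set of sinks, and let $X=\cl_H(R)$. Initially, $H=G$ and $R=X=\emptyset$. A closure order shows that no arc of $H$ leaves $X$ and that $H[X]$ is acyclic. By Observation~\ref{obs:cl}(i), every vertex outside $X$ has an out-neighbor outside $X$.

While some vertex $p\notin X$ has at least two outgoing arcs in $H$, we do the following. Let $H'$ be obtained from $H$ by deleting all arcs leaving $p$, except for one that ends outside $X$. Note that $\cl_{H'}(R)=\cl_{H'}(X)=X$.

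\smallskip\noindent\textbf{Case 1: $H'$ is $L$-spread.} We replace $H$ by $H'$. The sets $R$ and $X$ do not change.

\smallskip\noindent\textbf{Case 2: $|\cl_{H'}(S)|>L|S|$ for some $S$.} In $H$, we make all vertices of $(S\setminus X)\cup\{p\}$ sinks. By Observation~\ref{obs:cl}(ii), the resulting digraph is $L$-spread.

We claim that in Case~2 the set $S\setminus X$ is non-empty, and that $X$ gains more than $L|S\setminus X|$ vertices. In proving this, we use $H$ and $X$ for their values before the step. The digraphs $H$ and $H'$ agree on the outgoing arcs of the vertices in $X$, and these arcs stay in $X$. Therefore
\[
\cl_{H'}(S)\cap X\subseteq\cl_H(S\cap X),
\]
and the right-hand side has at most $L|S\cap X|$ vertices. Hence $Y=\cl_{H'}(S)\setminus X$ satisfies $|Y|>L|S\setminus X|$. In particular $Y\ne\emptyset$, which implies $S\not\subseteq X$. Each vertex of $Y$ either becomes a sink or has the same out-neighbors after the step as in $H'$. By induction along a closure order of $\cl_{H'}(S)$, the closure of the new set of sinks contains $X\cup Y$. This proves the claim.

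Let $m$ be the sum of $|S\setminus X|$ over all steps in Case~2. The claim gives $Lm<n$, so $m\le k-1$. Each such step creates at most $|S\setminus X|+1\le2|S\setminus X|$ sinks. Hence $|R|\le2(k-1)$ throughout.

When the process stops, $H[X]$ satisfies~(i). Indeed, no arc leaves $X$, so the sinks of $H[X]$ are those of $H$, and closures in $H[X]$ are contained in closures in $H$. Moreover, each vertex outside $X$ now has exactly one out-neighbor in $H$, and it lies outside $X$. Thus each weakly connected component $K$ of $H-X$ contains a vertex $v$ that is reachable from all of $K$. Then $K\subseteq\cl_H(\{v\})$, so $|K|\le L$. These components satisfy~(ii).

Finally, each step deletes an arc, and only sets of fewer than $k$ vertices can violate the $L$-spread condition. The running time is therefore $n^{O(k)}$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $D$ be an acyclic $L$-spread digraph on $N$ vertices, where $1\le N\le kL$. In time $N^{O(k)}$, we can partition its vertices into parts of size at most $L$ so that at most $2(k-1)$ non-sinks are stranded.
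\end{lemma}
\begin{proof}
Let $R\ne\emptyset$ be the set of sinks of $D$. Given a set $P$ of non-sinks, let $D_P$ be obtained by making them sinks, and call the vertices of $R\cup P$ \emph{roots}. For a non-negative vector $x$ on the arcs of $D_P$, define the \emph{load} of a vertex $v$ as $\ell(v)=1+\sum_u x_{uv}$. We call $x$ a \emph{$P$-routing} if
\[
\ell(v)\le L\ \text{ for every vertex }v,\qquad\text{and}\qquad
\sum_w x_{vw}=\ell(v)\ \text{ for every non-root }v .
\]
The latter \emph{conservation equations} imply that the loads of the roots sum to $N$. We proceed in three stages.

\smallskip\noindent\textbf{Stage 1: Routings exist.}
Turn $D_P$ into a network as follows. Add a source with an arc of capacity $1$ to every vertex, and a target with an uncapacitated arc from every root. The vertices of $D_P$ have capacity $L$, and its arcs are uncapacitated. The $P$-routings correspond to the flows of value $N$.

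A cut of finite capacity consists of a set $S$ of vertices and some source arcs. By Observation~\ref{obs:cl}(i) and acyclicity, every vertex outside $\cl_{D_P}(S)$ has a path to a root that avoids $S$, so its source arc belongs to the cut. Since $D_P$ is $L$-spread, the cut has capacity at least $L|S|+N-|\cl_{D_P}(S)|\ge N$. Hence, for every $P$, the maximum flow value is $N$.

\smallskip\noindent\textbf{Stage 2: Choosing the roots.}
Call $P$ \emph{saturable} if some $P$-routing has load $L$ at every vertex of $P$. The empty set is saturable. Every saturable $P$ satisfies $L|P|+|R|\le N$, and thus $|P|\le k-1$.

Order the vertices so that all arcs go from earlier to later vertices. Let $P$ be the saturable set whose indicator vector is lexicographically largest. It can be found by solving $N^{O(k)}$ linear programs. Let $\mathcal P$ be the polytope of $P$-routings with load $L$ at every vertex of $P$. We claim that
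\begin{equation}\label{eq:slack}
\ell(v)<L\quad\text{for every }x\in\mathcal P\text{ and every non-root }v .
\end{equation}
Suppose instead that $\ell(v)=L$. Let $P'$ consist of $v$ and the vertices of $P$ that precede $v$. Decompose $x$ into weighted paths ending at roots, with total weight $1$ starting at each vertex. Keep the paths that end in $P'\setminus\{v\}$; by the order, none of them visits $v$. Also keep the paths that visit $v$, but stop them at $v$. Discard all other paths.

This gives a feasible flow in the network for $P'$, in which every vertex of $P'$ sends $L$ units to the target. By Stage~1, it can be augmented to value $N$. Simple augmenting paths never decrease the flow on an arc into the target, so $P'$ is saturable. But $P'$ is lexicographically larger than $P$. This proves~\eqref{eq:slack}.

\smallskip\noindent\textbf{Stage 3: Rounding.}
Compute an extreme point $x$ of $\mathcal P$, and let $r$ be the number of non-roots. By~\eqref{eq:slack}, the constraints that are tight at $x$, apart from non-negativity, are the $r$ conservation equations and the equations $\ell(v)=L$ for some roots $v$. As $N\le kL$, there are at most $k$ such roots. If there are exactly $k$, then they are all the roots and $N=kL$, so one of their equations follows from the others and the conservation equations. In either case, these constraints have rank at most $r+k-1$. Hence $x$ is positive on at most $r+k-1$ arcs.

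Every non-root has at least one outgoing arc with positive flow, so at most $k-1$ non-roots have more than one. Every other non-root sends its whole load to a single out-neighbor, which we declare to be its parent. As $D$ is acyclic, this defines a forest. By induction from the leaves, the subtree of any vertex $v$ has at most
\[
1+\sum_{u\text{ child of }v}\ell(u)=1+\sum_{u\text{ child of }v}x_{uv}\le\ell(v)\le L
\]
vertices. We take the trees of this forest as the parts. A stranded non-sink has no parent, so it belongs to $P$ or is one of the at most $k-1$ vertices that split their flow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hall}]
Apply Lemma~\ref{lem:acyclic}. If $X\ne\emptyset$, partition $X$ by applying Lemma~\ref{lem:round} to the acyclic subgraph. Every vertex that is stranded in $G$ lies in $X$ and is also stranded in this subgraph. There are at most $2(k-1)$ such sinks and at most $2(k-1)$ such non-sinks.
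\end{proof}

If everybody has at least $d$ friends, then $\cl(S)=S$ whenever $|S|<d$, so $\Gf$ is $\lceil n/d\rceil$-spread. This gives a guarantee that does not refer to any optimum.

\begin{corollary}
If every agent has at least $d\ge1$ friends, then there is a partition into coalitions of size at most $\lceil n/d\rceil$ in which all but at most $4(d-1)$ agents are together with a friend.
\end{corollary}

\subsection{An Optimal Guarantee with Eight Exceptions}
We now apply Theorem~\ref{thm:hall} with $k\le3$. Its hypothesis can fail for the relevant value of $L$, because an optimal partition may contain a large coalition in which everybody has two friends. In that case, however, the violating set itself yields a good partition.

\paragraph{\texttt{SplitOrGather}:}
For each $L=\lceil n/3\rceil,\dots,n$ such that $\Gf$ is $L$-spread, compute the partition of Theorem~\ref{thm:hall}. For each pair of agents $a,b$, form the partition into $\cl(\{a,b\})$ and its complement, omitting the latter if it is empty. Among all these candidates, return one that maximizes $\ESW_8$.

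\begin{theorem}\label{thm:eight}
Under $\FA$, if $\fmin=1$, then \textup{\texttt{SplitOrGather}} runs in polynomial time and gives all but at most eight agents utility at least $\min\{\opt,\frac23\}$. In particular, on these instances it is a $\frac32$-approximation with eight exceptions.
\end{theorem}
\begin{proof}
All values of $L$ considered satisfy $\lceil n/L\rceil\le3$, so the running time is polynomial. Let $L=\max\{s,\lceil n/3\rceil\}$. By~\eqref{eq:one} and~\eqref{eq:s}, an agent who is not stranded and whose coalition has size at most $L$ gets at least
\[
1-\frac{L-2}{n}\ \ge\ \min\Bigl\{\opt,\frac23\Bigr\}.
\]
If $\Gf$ is $L$-spread, then the candidate from Theorem~\ref{thm:hall} gives this utility to all but at most $4\cdot(3-1)=8$ agents.

Otherwise, some closure $X=\cl(S)$ has more than $L|S|$ agents. Clearly $S\neq\emptyset$. Lemma~\ref{lem:opt}(i) rules out $|S|=1$, and $3L\ge n$ rules out $|S|\ge3$. Hence $|S|=2$, and the partition into $X$ and $\agents\setminus X$ is a candidate. Since $|X|>2L\ge2s$, Lemma~\ref{lem:opt}(ii) shows that every agent of $X\setminus S$ has at least two friends in $X$, and thus utility greater than $1$. The coalition $\agents\setminus X$ has fewer than $n-2L\le L$ members, and none of them is stranded, by Observation~\ref{obs:cl}(i). So only the two agents of $S$ can fall below $\min\{\opt,\frac23\}$.

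Finally, $\opt\le1$ implies $\min\{\opt,\frac23\}\ge\frac23\,\opt$.
\end{proof}

By Theorem~\ref{thm:hardone}(b), the value $\frac23$ cannot be replaced by a larger constant unless $\classP=\classNP$, even if $n^{1-\delta}$ exceptions are allowed.

\section{Conclusions and Future Work}
We asked how many agents must be neglected in order to approximate the egalitarian optimum for the others. Under $\FA$, and assuming $\classP\ne\classNP$, one exception already gives the best constant ratio over all instances that $n^{1-\delta}$ exceptions can give. On instances with $\fmin=1$, the same is true of eight exceptions.

Two cases with $\fmin=1$ are not settled by our results. For $2\le q\le7$ exceptions, we only know that the best ratio lies between $3/2$ and $2$. We also do not answer the question of~\cite{EFV25} whether a constant ratio is achievable without any exception.

It would be interesting to reduce the factor $4$ in Theorem~\ref{thm:hall}. However, the direct analogue of Lemma~\ref{lem:sweep} for $d$ parts is a strong statement. Suppose that every digraph of minimum out-degree $d$ could be split into $d$ non-empty parts of size at most $\lceil n/d\rceil$ with at most $d-1$ stranded vertices. Then some part would contain a directed cycle, which would imply the Caccetta--H\"aggkvist conjecture~\cite{CH78}.

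\appendix
\section{Appendix}
\subsection{Tight Bounds}
The following example shows that the bound $4(k-1)$ in Theorem~\ref{thm:hall} cannot be lowered below $k-1$.

\begin{example}
Let $L\ge k\ge2$ and $n=kL$. The agents $z,h_1,\dots,h_k$ are mutual friends and have no other friends. Every remaining agent has friends $h_1,\dots,h_k$. As everybody has $k$ friends, $\Gf$ is $L$-spread.

Consider a partition into coalitions of size at most $L$. If $h_1,\dots,h_k$ occupy fewer than $k$ coalitions, then at least $L\ge k$ agents lie outside these coalitions, and all of them are stranded. Otherwise, $h_1,\dots,h_k$ lie in different coalitions. At most one of them is together with $z$, so at least $k-1$ are stranded.
\end{example}

\end{document}
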